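# Three Randomly Oriented Streams Can Steer Averaged Incremental Slow Feature Analysis to Any Feature

Claude

*Autonomous unpublished manuscript*

**Keywords:** Incremental Slow Feature Analysis, Artificial Curiosity, Curriculum Learning, Switched Systems, Random Matrices.

## Abstract

Picture a curious agent that divides its gaze among a few sensory streams and feeds whatever it sees to one slow feature learner. One expects the streams to decide what is learned, and the gaze to decide only when. We show that this expectation fails for the averaged, continuous-time dynamics of Incremental Slow Feature Analysis, with one feature and fixed whitening.

Take three streams in dimension $d$ with independent, uniformly random orientations. Let two of them have simple spectra, and let the limiting spectral distribution of the other have no atoms. Then, with probability tending to one, *every* direction of the input space can be taught to any accuracy by a schedule of $2d-1$ visits. The schedule is computed from the streams and must be timed precisely, but it works from nearly every initialization. Its duration is polynomial in $d$, the inverse eigengaps and the number of digits of accuracy.

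Random switching does not remove this effect, and neither does a constant minimum visit length. A minimum visit length of order $\ln d$ divided by the leading eigengap does remove it, and for some spectra this order is necessary.

## 1 Introduction

Imagine a robot that can look at any of three unrelated scenes. Each scene has one slowly varying cause. The robot owns a single adaptive feature, which it keeps updating wherever it looks. How many different features can it end up with? The natural answer is three, together perhaps with a few blends. This paper shows that it can end up with any feature at all, including the *fastest* one in a scene.

The question comes from the theory of Artificial Curiosity [Schmidhuber, 2010], in which an agent chooses its own data in order to make learning progress. Kompella et al. [2016] study such an agent, Curious Dr. MISFA. Its learner is Incremental Slow Feature Analysis [IncSFA; Kompella et al., 2012], an online form of Slow Feature Analysis [Wiskott and Sejnowski, 2002]. They show that, under certain conditions, the agent acquires the slow features of its streams from the easiest to the hardest.

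For such an ordering to be meaningful, the features must belong to the world. Kompella et al. saw the danger that an agent might assemble an artificial regularity from pieces of real streams. They made the *switch* action random to prevent this (their Section 3.2). They also observed that with two streams, where switching cannot be random, one additional abstraction may appear (their Section 4.2). They did not determine what switching can produce in general.

We answer this question for independently oriented streams, in the averaged dynamics that they analyze. Their theorems are not contradicted, since their policies depend only on the current stream and their fixed points are exactly orthogonal. Our fixed points are orthogonal up to order $d^{-1/2}$, and our agent may choose how long each visit lasts. That freedom turns out to be enough to control the learner completely.

### 1.1 Contributions

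The results below concern the averaged dynamics and the random streams described in Sections 2 and 4.

- **Universal steering.** With high probability, any combination of the $K$ slowest features of a stream can be taught in $2K-1$ visits, for every $K\le d$ at which the eigenvalues involved are distinct (Theorem 1). For $K=d$, the number of visits needed for exact steering is determined up to a factor of two.
- **A sign-change theorem for random matrices.** With high probability, all $d-1$ proper leading minors of a certain path of random matrices change sign (Lemma 4). This is the source of the steering.
- **Failure of random switching.** An agent limited to *stay* and a random *switch* can still teach these features. If it switches blindly and the spectra are simple, its weights are almost surely dense (Theorem 2).
- **A safeguard of the right order.** Visits long enough to learn a stream from scratch restore one feature per stream. Visits shorter by a constant factor may not (Theorem 3).

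Section 2 gives the model and Section 3 describes the steering method. Section 4 contains the analysis and Section 5 a pseudocode. Section 6 treats stay/switch agents. Section 7 discusses related work and limitations.

## 2 Overview

**Environment.** There are $n\ge3$ streams in $\mathbb R^d$, whitened in common coordinates. Stream $i$ has derivative covariance $\Sigma_i$. Its slow features are the eigenvectors of $\Sigma_i$, in order of increasing eigenvalue.

**Learner.** Once whitening has converged, an averaged IncSFA update multiplies the weight vector by $I-\eta\Sigma_i$ and renormalizes it. Here $\eta$ is a small constant determined by the learning rate. Following Section 4.1 of Kompella et al. [2016], we treat the number of updates as a real variable. A *visit* of duration $t$ to stream $i$ then acts, up to scale, as

$$w\mapsto e^{-tA_i}w, \tag{1}$$

where $A_i$ is a positive multiple of $-\ln(I-\eta\Sigma_i)$. We choose the unit of time so that $0\preceq A_i\preceq I$. Write

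$$A_i=O_i\,\mathrm{diag}(\lambda^i_1,\dots,\lambda^i_d)\,O_i^T,\qquad \lambda^i_1\le\dots\le\lambda^i_d .$$

The $j$-th column $v^i_j$ of $O_i$ is the $j$-th slowest feature of stream $i$.

**Distance.** Features are lines, and $\mathrm{dist}(u,w)$ is the sine of the angle between the lines of $u$ and $w$. It is a metric, and $\mathrm{dist}(x+e,x)\le|e|/|x|$.

**Steering Problem Formalized.** A *curriculum* is a finite list of visits, each with a stream and a duration. The agent cannot alter the data, reset the weights or run time backwards. Given a target $u$, we seek a curriculum that ends close to $u$.

## 3 Method Description

Every visit moves the weights towards a slowest feature, so steering must work against the flow. Our method does this one eigenvector at a time.

### 3.1 Passages and Gates

The curriculum alternates long visits to streams 1 and 3, with a short visit to stream 2 between them. Let $\{i,i'\}=\{1,3\}$. In the two eigenbases, the *passage* from $i$ to $i'$ is the matrix

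$$M(t)=O_{i'}^T\,e^{-tA_2}\,O_i . \tag{2}$$

It has norm at most 1 and is 1-Lipschitz in $t\geq0$. Let $M_k(t)$ be its leading $k\times k$ block.

Suppose that $\det M_k(t)=0$. Then the passage sends some combination of the $k$ slowest features of stream $i$ to a vector orthogonal to the $k$ slowest features of stream $i'$. If that vector has a nonzero $(k+1)$-th coordinate, a long visit to $i'$ carries it to $v^{i'}_{k+1}$. The learner has climbed one level.

We need a quantitative form of this. Write $M_k=[N,\,m]$, where $m$ is the last column, and let $N^+$ be the pseudoinverse of $N$. Put

$$x(t)=\big(-N(t)^+m(t),\;1,\;0,\dots,0\big)\in\mathbb R^d .$$

For $k=1$, the block $N$ is empty and $x(t)=e_1$.

**Definition 1.** *Let $0<\varepsilon\le1$ and $1\le k<d$. A closed interval $\mathcal I$ is an $\varepsilon$-gate at level $k$ if:*

- (G1) *$\sigma_{\min}(N(t))\ge\varepsilon$ on $\mathcal I$, when $k>1$;*
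- (G2) *$\det M_k$ has opposite signs at the two ends of $\mathcal I$, and $\sigma_{\min}(M_k)\ge\varepsilon$ at both ends;*
- (G3) *$|(M(t)x(t))_{k+1}|\ge\varepsilon$ on $\mathcal I$.*

### 3.2 Chaining the Gates

A gate at level $k$ lifts only one particular combination of $k$ features. The earlier visits must deliver exactly this combination. They can do so because a long visit amplifies tiny slow components to any prescribed size, while it erases the fast ones. The short durations therefore solve a coupled boundary value problem, with one unknown time for each level.

## 4 Dynamical Analysis

**Assumed Conditions.** We let $d\to\infty$ and assume the following.

1. **Independent orientations.** $O_1,O_2,O_3$ are independent Haar orthogonal matrices. The spectra are deterministic and lie in $[0,1]$.
2. **A continuum of timescales.** The empirical spectral distribution of $A_2$ converges weakly to a law $\nu$ without atoms.
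3. **Minimum visit length.** Every visit must last at least a fixed time $\tau\ge0$.

Condition 2 allows isolated eigenvalues, so all three streams may have a well-separated slow feature. The spectra of streams 1 and 3 enter only through

$$\gamma_K=\min\{\lambda^i_{j+1}-\lambda^i_j:\ i\in\{1,3\},\ 1\le j\le\min(K,d-1)\}.$$

We use Slepian's inequality, concentration of measure on the sphere, and the following result.

**Fact** [Szarek, 1991; Wei, 2017]. *There are absolute constants $c,C>0$ with this property. For $1\le j\le k/2$, the $j$-th smallest singular value of a $k\times k$ standard Gaussian matrix exceeds $Cj/\sqrt k$ with probability at most $Ce^{-cj}$.*

### 4.1 Sign Changes of the Leading Minors

Here we show that $\det M_k$ changes sign for every $k$. Write $B=A_2$. Let $V_k=(v_1,\dots,v_k)$ be the first $k$ columns of $O_i$, and let $P_t$ be the span of $e^{-tB}V_k$. In this subsection, constants may depend on $\nu$ and $\tau$.

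**Lemma 1.** *Let $n_1,\dots,n_L$ be unit vectors with pairwise inner products at most $1/100$, and let $g$ be a standard Gaussian vector. The probability that all the numbers $\langle g,n_a\rangle$ have the same sign is at most $CL^{-16}$.*

*Proof.* By Slepian's inequality, the probability that all are positive is at most the corresponding probability for $\xi_0/10+\sqrt{0.99}\,\xi_a$, with independent standard Gaussians $\xi_0,\dots,\xi_L$. We have $\xi_0\le\sqrt{32\ln L}$ except with probability $L^{-16}$. Given such a $\xi_0$, the variables are independent, and each is negative with probability at least $cL^{-1/3}$. So all are positive with probability at most $L^{-16}+\exp(-cL^{2/3})$. The negative case is symmetric. □

The next lemma says that stream 2 moves most directions of a plane at a speed bounded below. Let $B_{21}:P_\tau\to P_\tau^\perp$ be the off-diagonal block of $B$.

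**Lemma 2.** *There are $\sigma>0$ and $k_0$ such that, with probability tending to one, the following holds for all $k_0\le k\le d/2$. At most $10^{-5}k$ of the $k$ singular values of $B_{21}$ are smaller than $\sigma$.*

*Proof.* Condition on $B$ and put $\theta=10^{-6}$. By Condition 2, there is $\ell\in(0,1]$ such that, for large $d$, no interval of length $2\ell$ contains more than $\theta d/2$ eigenvalues of $B$. Hence, whenever $\alpha^2+\beta^2=1$, at most $\theta d/2$ eigenvalues of $\alpha B+\beta I$ have modulus below $\ell/4$.

Let $j\le(1-\theta)d/2$, and let $Q$ project onto the orthogonal complement of $\{v_l,Bv_l:l<j\}$. Its rank is at least $\theta d$. Given $v_1,\dots,v_{j-1}$, the vector $v_j$ is uniform on the unit sphere of their orthogonal complement. That complement contains the range of $(\alpha B+\beta I)Q$. Therefore

$$\mathbb E\big[\,|Q(\alpha B+\beta I)v_j|^2\mid v_1,\dots,v_{j-1}\big]=\frac{\|(\alpha B+\beta I)Q\|_F^2}{d-j+1}\ge\frac{\theta\ell^2}{32}=:2c_0 .$$

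The entries of the Gram matrix of $Qv_j$ and $QBv_j$ are 2-Lipschitz in $v_j$. By concentration, this matrix is at least $c_0I$, except with probability $Ce^{-cd}$. Assume that this holds for every such $j$.

Put $r=\lfloor(1-\theta)k\rfloor$. Orthogonalizing $v_1,Bv_1,\dots,v_r,Bv_r$ in pairs shows that their Gram determinant is at least $c_0^{2r}$. For $X=e^{-\tau B}V_r$, the Gram determinant of $[X,BX]$ is then at least $(c_0e^{-2\tau})^{2r}$. It also equals $\det(X^TX)^2\det(S^TS)$, where $S$ is the off-diagonal block of $B$ for the span of $X$.

Since $\det(X^TX)\le1$ and $\|S\|\le1$, at most $\theta k$ singular values of $S$ are below $\sigma$, for a small enough constant $\sigma$. Finally, $B_{21}$ agrees with $S$ on a subspace of codimension at most $k-r$ in the span of $X$. So at most $\theta k+2(k-r)\le3\theta k+2$ singular values of $B_{21}$ are below $\sigma$. □

**Lemma 3.** *Let $P$ and $P'$ be fixed $k$-dimensional subspaces, and let $\Gamma$ be a $d\times(k-1)$ standard Gaussian matrix. Let $n'$ be a unit vector in $P'$ with $\Gamma^Tn'=0$. Let $z\in P^\perp$ be determined by the projection $\Pi_P\Gamma$. Then*

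$$\Pr\big(|\langle z,n'\rangle|>k^{-1/3}|z|\big)\le Ce^{-ck^{1/6}} .$$

*Proof.* We may assume that $k$ is large and $|z|=1$. Write $\Gamma=\Gamma_0+zh^T$, where $h=\Gamma^Tz$. Since $z\perp P$, the vector $h$ is standard Gaussian and independent of $(z,\Gamma_0)$.

In an orthonormal basis of $P'$, the map $\Pi_{P'}\Gamma$ is a $k\times(k-1)$ standard Gaussian matrix. Append a Gaussian column and apply the Fact, with $j=\lfloor c'k^{1/6}\rfloor$ and $c'$ small. Except with probability $Ce^{-cj}$, the map $\Pi_{P'}\Gamma$ has norm at most $s=k^{-1/3}/2$ on some subspace of dimension $j-1$. Intersecting that subspace with $h^\perp$ shows that $\Pi_{P'}\Gamma_0$ has norm at most $s$ on some subspace of dimension $j-2$.

The existence of the latter subspace depends only on $\Gamma_0$. When it exists, choose an orthonormal basis of one such subspace as a function of $\Gamma_0$. The equation $\Gamma^Tn'=0$ reads $\langle z,n'\rangle h=-\Gamma_0^Tn'$. If $|\langle z,n'\rangle|>k^{-1/3}$, then every basis vector $b$ satisfies $|\langle b,h\rangle|\le1/2$. This has conditional probability at most $2^{-(j-2)}$. □

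**Lemma 4.** *For every $p>0$ and all large $d$, there are deterministic sets $\mathcal T_k\subset[\tau,\ln d]$ of at most $d$ times each, with the following property. With probability at least $1-p$, for every $1\le k<d$, the function $\det M_k$ takes both signs on $\mathcal T_k$.*

*Proof.* By Jacobi's identity, $\det M_k$ equals $\det M$ times the complementary minor of $M^{-T}$. The sign of $\det M$ is constant, and $M(t)^{-T}=e^t\,O_{i'}^Te^{-t(I-B)}O_i$. The matrix $I-B$ also satisfies Condition 2. It therefore suffices to treat $k\le d/2$, with failure probability $p/2$.

Generate $O_{i'}$ by applying Gram–Schmidt to independent standard Gaussian vectors $g_1,\dots,g_d$. Then $\det M_k(t)$ has the sign of

$$\det\big((g_1,\dots,g_k)^Te^{-tB}V_k\big).$$

Expand this determinant along its last row. It is a positive multiple of $\langle g_k,n(t)\rangle$, where $n(t)$ is a unit vector in $P_t$ orthogonal to $g_1,\dots,g_{k-1}$. Given $B$ and $V_k$, the vector $n(t)$ is determined by the projections of $g_1,\dots,g_{k-1}$ onto $P_t$. Up to sign, it is uniform on the unit sphere of $P_t$.

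The vector $g_k$ is independent of all the $n(t)$. By Lemma 1, it remains to find many times at which the vectors $n(t)$ are nearly orthogonal.

*Large $k$.* Condition on $B$ and $V_k$ satisfying Lemma 2. Take $L=\lfloor k^{1/8}\rfloor$ times $\tau+s_a$, with $s_a=ak^{-1/4}$ for $1\le a\le L$.

In blocks relative to $P_\tau\oplus P_\tau^\perp$, the plane $P_{\tau+s}$ is the graph of

$$Z(s)=(e^{-sB})_{21}\big((e^{-sB})_{11}\big)^{-1}.$$

We have $Z(0)=0$ and $Z'(0)=-B_{21}$, and $Z''$ is bounded on $[0,1]$ by an absolute constant. Writing $Z_a=Z(s_a)$, we get, in operator norm,

$$\|Z_a\|=O(k^{-1/8}),\qquad Z_b-Z_a=-(s_b-s_a)\big(B_{21}+O(k^{-1/8})\big). \tag{3}$$

Fix $a\ne b$, and write $n_a=n(\tau+s_a)=(y_a,Z_ay_a)$. Then

$$\langle n_a,n_b\rangle=\langle y_a,y_b\rangle+O(k^{-1/4}).$$

Let $\Pi$ project onto the right singular vectors of $B_{21}$ whose singular values are at least $\sigma$. The map $n_a\mapsto(I-\Pi)y_a$ is a contraction of rank at most $10^{-5}k$. By concentration, $|(I-\Pi)y_a|\le1/200$, except with probability $Ce^{-ck}$.

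Choose $q\in P_\tau^\perp$ with $B_{21}^Tq=\Pi y_a$ and $|q|\le1/\sigma$. The vector $z=(-Z_a^Tq,\,q)$ is orthogonal to $P_{\tau+s_a}$ and is determined by $n_a$. For large $k$ its norm is at most $2/\sigma$. By (3),

$$\langle z,n_b\rangle=q^T(Z_b-Z_a)y_b=-(s_b-s_a)\big(\langle\Pi y_a,y_b\rangle+O(k^{-1/8})\big).$$

Lemma 3 bounds the left side by $2k^{-1/3}/\sigma$, and $|s_b-s_a|\ge k^{-1/4}$. Hence $|\langle\Pi y_a,y_b\rangle|=O(k^{-1/12})$.

For large $k$, it follows that $|\langle n_a,n_b\rangle|\le1/100$ for all pairs, except with probability $CL^2e^{-ck^{1/6}}$. By Lemma 1, the probability of no sign change at level $k$ is at most $Ck^{-2}$. Choose $k_1$ so that these bounds hold for $k\ge k_1$ and sum to at most $p/8$.

*Small $k$.* Let $k<k_1$, and choose a fixed $L$ with $k_1CL^{-16}\le p/8$. Put $\varphi(t)=\int e^{-tx}\,d\nu(x)$. For fixed $s$, we claim that

$$\frac{\varphi(s+t)}{\sqrt{\varphi(2s)\varphi(2t)}}\to0\qquad(t\to\infty). \tag{4}$$

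Let $x_0$ be the left end of the support of $\nu$, and let $\zeta>0$. Cauchy–Schwarz gives

$$\varphi(s+t)\le\sqrt{\nu[x_0,x_0+\zeta]\,\varphi(2t)}+e^{-t(x_0+\zeta)} .$$

The last term is $o(\sqrt{\varphi(2t)})$. Also $\nu[x_0,x_0+\zeta]\to0$ as $\zeta\to0$, since $\nu$ has no atom at $x_0$. This proves (4).

Choose fixed times $\tau\le t_1<\dots<t_L$ for which all the pairwise ratios in (4) are below $1/200$. For fixed $t$ and $k$, we have $V_k^Te^{-tB}V_k\to\varphi(t)I$ in probability. So, with probability tending to one, unit vectors from different planes $P_{t_a}$ have inner products at most $1/100$. Lemma 1 finishes the proof. □

### 4.2 Steering Dynamics

We first turn each sign change into a gate.

**Lemma 5.** *Fix $k$ and a deterministic set $\mathcal T\subset[0,\ln d]$ of at most $d$ times. Outside an event of probability $O(d^{-3})$, the following holds. If $\det M_k$ takes both signs on $\mathcal T$, there is a $d^{-40}$-gate at level $k$ between the smallest and the largest time in $\mathcal T$.*

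*Proof.* Write the Gaussian matrix of the previous proof as $G=O_{i'}R$, and take the QR factorization $e^{-tB}O_i=XR_t$. Then $M(t)=R^{-T}HR_t$, where $H=G^TX$ is standard Gaussian for each fixed $t$.

The triangular factors preserve leading blocks. Except with exponentially small probability, $\|G\|\le d$. Also $\sigma_{\min}(R_t)\ge1/d$ for $t\le\ln d$. So the smallest singular value of a leading $k\times j$ block of $M(t)$, with $j\le k$, is at least $d^{-2}$ times that of the same block of $H$.

A $k\times j$ matrix with smallest singular value at most $s$ has a column within $s\sqrt j$ of the span of the others. For a Gaussian matrix this has probability at most $j(s\sqrt j)^{k-j+1}$. Hence, for each $t$ and on the event $\|G\|\le d$,

$$\Pr\big(\sigma_{\min}(M_k(t))\le s\big)\le d^4s,\qquad \Pr\big(\sigma_{\min}(N(t))\le s\big)\le d^6s^2. \tag{48}$$

Apply the second bound with $s=2d^{-10}$ on a grid of spacing $d^{-10}$. By the Lipschitz property, $\sigma_{\min}(N(t))\ge d^{-10}$ on all of $[0,\ln d]$, except with probability $O(d^{-3})$. This gives (G1).

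Next take a grid that contains $\mathcal T$, has the same endpoints, has spacing at most $d^{-30}$, and has at most $3d^{31}$ points. By the first bound, $\sigma_{\min}(M_k)\ge d^{-40}$ at all grid points, except with probability $O(d^{-5})$. Let $\mathcal I$ be the first grid interval over which $\det M_k$ changes sign. It satisfies (G2).

Let $t_*$ be the first zero of $\det M_k$ in $\mathcal I$, and put $x_*=x(t_*)$. These depend on $O_{i'}$ only through its first $k$ columns. The vector $e^{-t_*B}O_ix_*$ is orthogonal to those columns and has norm at least $1/d$. Column $k+1$ is uniform on the unit sphere of their orthogonal complement. So $|(M(t_*)x_*)_{k+1}|\ge d^{-5}$, except with probability $d^{-3}$.

Finally, $|x_*|\le2d^{10}$. For $t\in\mathcal I$, the only nonzero part of $x(t)-x_*$ is $-N(t)^+M_k(t)(x_*)_{\le k}$. Its norm is at most $d^{10}\cdot d^{-30}\cdot2d^{10}=2d^{-10}$. Thus $|(M(t)x(t))_{k+1}|\ge d^{-5}/2$ on $\mathcal I$, which gives (G3). □

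The next lemma is deterministic. Given $K\ge2$, let $i_1,\dots,i_K$ alternate between 1 and 3, ending with $i_K=1$.

**Lemma 6.** *Suppose that, for each $k<K$, the passage from $i_k$ to $i_{k+1}$ has an $\varepsilon$-gate $\mathcal I_k$ at level $k$. Let $u=\sum_{j\le K}u_jv^1_j$ be a unit vector with $|u_K|\ge\delta>0$, and suppose that*

$$e^{-\gamma_KT}\le\varepsilon^4\delta/54 .$$

*Then there are times $t_k\in\mathcal I_k$ such that*

$$\Psi=\big(e^{-TA_{i_K}}e^{-t_{K-1}A_2}\big)\cdots\big(e^{-TA_{i_2}}e^{-t_1A_2}\big)$$

*maps $v^{i_1}_1$ to a multiple of $u+e$. Here $|e|\le\delta$, and $e$ is orthogonal to $v^1_1,\dots,v^1_K$.*

*Proof.* For each $k<K$, introduce three unknowns:

- a time $t_k\in\mathcal I_k$;
- the fast part $a_k\in\mathbb R^{d-k}$ of the vector entering passage $k$;
- the slow part $b_k\in\mathbb R^k$ of the vector leaving it.

Fix $a_1=0$, and restrict all $a_k$ and $b_k$ to balls of radius $r=\varepsilon^2/6$. The unknowns range over a compact convex set.

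Evaluate the matrices of passage $k$ at $t_k$. Let $E$ be the upper right $k\times(d-k)$ block of $M$. Let $l$ be the normalized vector of cofactors of the last column of $M_k$. By (G1), $l$ is continuous in $t_k$ and spans the orthogonal complement of the range of $N$. Define

$$f_k=m+Ea_k-b_k,\qquad x_k=(-N^+f_k,\;1,\;a_k),\qquad y_k=Mx_k,\qquad F_k=\langle l,f_k\rangle .$$

The first $k$ coordinates of $y_k$ are $b_k+F_kl$.

By (G1), $|x_k-x(t_k)|\le3r/\varepsilon=\varepsilon/2$, and so $|y_k|\le|x_k|\le3/\varepsilon$. By (G3), the coordinate $q_k=(y_k)_{k+1}$ satisfies $\varepsilon/2\le|q_k|\le3/\varepsilon$.

The number $\langle l,m\rangle$ has the sign of $\det M_k$, and its modulus is $|l^TM_k|\ge\sigma_{\min}(M_k)$. Since $|F_k-\langle l,m\rangle|\le2r<\varepsilon$, condition (G2) shows that $F_k$ has the sign of $\det M_k$ at both ends of $\mathcal I_k$. Let $s_k$ be that sign at the right end.

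For the final level, prescribe $(x_K)_j=u_j/u_K$ for $j\le K$. Writing $\lambda_j$ for the eigenvalues of stream $i_{k+1}$, consider the map

$$
\begin{aligned}
t_k&\mapsto\text{the point of }\mathcal I_k\text{ nearest to }t_k-s_kF_k,\\
(b_k)_j&\mapsto q_k\,e^{-T(\lambda_{k+1}-\lambda_j)}\,(x_{k+1})_j &&(j\le k),\\
(a_{k+1})_j&\mapsto q_k^{-1}\,e^{-T(\lambda_j-\lambda_{k+1})}\,(y_k)_j &&(j>k+1).
\end{aligned}\tag{5}
$$

For $k=K-1$, the last line simply defines an output $a_K$.

The new $b_k$ has norm at most $9e^{-\gamma_KT}/(\varepsilon^2\delta)\le r$. The new $a_{k+1}$ has norm at most $6e^{-\gamma_KT}/\varepsilon^2\le r\delta$. The map is continuous, so Brouwer's theorem gives a fixed point.

At either end of $\mathcal I_k$, the first line of (5) moves $t_k$ strictly inwards. Hence the fixed point is interior in each $t_k$, and $F_k=0$. The slow part of $y_k$ is then $b_k$. The other two lines say that a visit of duration $T$ sends $y_k$ to a multiple of $x_{k+1}$.

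Since $x_1=e_1$, the output of $\Psi$ is a multiple of $(u_1/u_K,\dots,u_{K-1}/u_K,\,1,\,a_K)$, with $|a_K|\le\delta$. □

We can now prove the main result.

**Theorem 1.** *Assume Conditions 1–3. With probability tending to one, the following statements hold simultaneously for all $2\le K\le d$ with $\gamma_K>0$ and all $\delta\in(0,1/2)$.*

1. *Let $u$ be any unit vector in the span of $v^1_1,\dots,v^1_K$. There is a curriculum of $2K-1$ visits that takes every unit vector $w_0$ with $|\langle w_0,v^{i_1}_1\rangle|\ge\delta$ to within $\delta$ of $u$. Its total duration is at most*
$$C\,K\,\gamma_K^{-2}\ln(d/\delta),$$
*where $C$ is an absolute constant.*
2. *For $u=v^1_K$ and any $W>0$, lengthen the first visit by $W/\gamma_K$. The weights then remain within $\delta$ of $v^1_K$ during a further stay of duration $W$ on stream 1.*
3. *If $\gamma_d>0$, almost every line in $\mathbb R^d$ can be reached exactly from $v^{i_1}_1$ in $2d-2$ visits. From any fixed start, the lines reachable in fewer than $d-1$ visits form a null set.*

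*Proof.* Apply Lemmas 4 and 5 to both directions of passage, with a union bound over $k$. Since $p$ is arbitrary, with probability tending to one both passages have $d^{-40}$-gates in $[\tau,\ln d]$ at every level. Assume this from now on.

1. Add $\pm(\delta/3)v^1_K$ to $u$ and normalize. This gives a vector $u'$ within $\delta/3$ of $u$, with $|u'_K|\ge\delta/6$. Apply Lemma 6 to $u'$, with $\delta/6$ in place of $\delta$ and
$$T=\gamma_K^{-1}\ln(324\,d^{160}/\delta).$$
For large $d$ we have $T\ge\tau$. The resulting $\Psi$ has duration $D\le K(T+\ln d)$, and it takes $v=v^{i_1}_1$ to within $\delta/2$ of $u$.

   Precede it by a visit to stream $i_1$ of duration
$$S=\gamma_K^{-1}\big(D+\ln(2/\delta^2)\big).$$
This visit takes $w_0$ to a multiple of $v+e'$, with $|e'|\le e^{-\gamma_KS}/\delta$. Since $\|\Psi\|\le1$ and $|\Psi v|\ge e^{-D}$, the error $e'$ changes the final direction by at most $e^D|e'|\le\delta/2$. The total duration is $S+D$.

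2. Here $u'=u$. The first $K-1$ coordinates of $\Psi v$ vanish, so staying on stream 1 only brings it closer to $v^1_K$. The effect of $e'$ grows by at most $e^W$, which the longer first visit cancels.

3. For $K=d$, the error $e$ in Lemma 6 is zero. So every $u$ with $u_d\ne0$ is reached exactly. Conversely, each sequence of $h$ streams defines a smooth map from $h$ durations to a manifold of dimension $d-1$. Its image is null if $h<d-1$. □

A uniformly random $w_0$ meets the overlap requirement with probability at least $1-\delta\sqrt d$, and reducing $\delta$ costs only a logarithm.

With $K=d$, the theorem produces exponentially many well-separated features from three streams. Part 2 shows that a rule which freezes a module after its weights have stopped moving can be made to freeze the fastest feature.

**Case – Durations are rounded.** Changing each duration in $\Psi$ by at most $\zeta$ changes the output direction by at most $2K\zeta e^D$. For fixed $K$ and $\gamma_K$, a precision polynomial in $\delta/d$ therefore suffices. For $K=d$, the precision given by this bound is exponentially fine in $d$.

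**Case – Condition 1 is not held.** Some assumption on the orientations is necessary. If all off-diagonal entries of every $A_i$ are nonpositive, each $e^{-tA_i}$ is entrywise nonnegative. Weights that start in the positive orthant then never leave it.

## 5 Pseudocode and Parameters

The construction is summarized below. It uses the streams but not the initial weights.

**Algorithm 1: Steering Curriculum** for a level $K$, a target $u$ and an accuracy $\delta$.

1. Let $i_1,\dots,i_K$ alternate between 1 and 3, with $i_K=1$.
2. For each $k<K$, find a gate at level $k$ for the passage from $i_k$ to $i_{k+1}$.
3. Choose $u'$, $T$ and $S$ as in the proof of Theorem 1, using the upper bound on $D$.
4. Take $t_1,\dots,t_{K-1}$ from a fixed point of (5).
5. Visit stream $i_1$ for time $S$.
6. For $k=1,\dots,K-1$, visit stream 2 for time $t_k$ and then stream $i_{k+1}$ for time $T$.

Only the short durations $t_k$ carry detailed information about the target. We prove that the fixed point in Step 4 exists, and make no claim about the cost of computing it.

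## 6 Extensions to Stay/Switch Agents

The agent of Kompella et al. [2016] cannot name its next stream. It either stays, or switches to one of the other $n-1$ streams chosen uniformly at random. We now ask whether this restriction protects the learner.

### 6.1 Random Switching

**Theorem 2.** *Let streams 1, 2 and 3 satisfy Conditions 1–3, and let any other streams be arbitrary. The following statements hold almost surely on the event of Theorem 1.*

1. *Let $K$, $u$ and $\delta$ be as in Theorem 1, and let $w_0$ be uniformly random. An agent that knows the streams and $w_0$, and chooses only when to switch, reaches within $\delta$ of $u$ with probability one. It needs $(n-1)^{2K-2}$ attempts in expectation.*
2. *Suppose that $\gamma_d>0$. Let the agent switch blindly, after independent durations equal to $\tau$ plus an exponential variable. Then, from any start, its weights at the ends of visits are almost surely dense among all features.*

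*Proof.* 1. In each attempt, the agent switches until it arrives at stream $i_1$, leaving other streams after time $\tau$. It stays for a whole number of time units, long enough to make $e'$ as small as in Theorem 1. It then follows $\Psi$, and abandons the attempt if a switch lands on the wrong stream.

Only countably many matrices can have been applied before an attempt, and all are invertible. So the overlap with $v^{i_1}_1$ is almost surely nonzero at the start of every attempt. Each attempt succeeds with probability $(n-1)^{-(2K-2)}$.

2. Take $K=d$ and $v=v^{i_1}_1$. Almost surely, all coordinates of $v$ in the eigenbasis of stream $i_2$ are nonzero. That stream has simple spectrum, so for each unit vector $w$ the analytic function
$$t\mapsto\langle v,e^{-tA_{i_2}}w\rangle$$
is not identically zero. By compactness there is $\delta_0>0$ with the following property. For every $w$, the normalized overlap is at least $\delta_0$ on a subinterval of $[\tau,\tau+1]$ of length $\delta_0$.

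Fix $u$ and $\delta<\min(\delta_0,1/2)$. Follow such a visit to stream $i_2$ by the curriculum of Theorem 1, with slightly perturbed durations. This ends within $2\delta$ of $u$. The blind agent does so within its next $2d+1$ visits with probability bounded below, whatever its current stream and weights. Hence it does so eventually. Apply this to countably many $u$ and $\delta$. □

### 6.2 Long Visits

What does protect the learner is a commitment to finish each visit.

**Theorem 3.** *Let $p,\delta\in(0,1/2)$.*

1. *Let $n$ streams have independent Haar orientations and leading gaps $\lambda^i_2-\lambda^i_1\ge g>0$. Let $w_0$ be uniformly random. With probability at least $1-p$, the following holds for every curriculum whose visits all last at least*
$$\tau_*=g^{-1}\ln\frac{8n^4d}{p^2\delta}.$$
*Each visit ends within $\delta$ of the slowest feature of the stream visited.*
2. *Assume Condition 1. Let $A_2$ have the eigenvalue 0 and $d-1$ equally spaced eigenvalues spanning $[1/2,1]$, and let $\gamma_2>0$. There is $c(p)>0$ such that, for large $d$ and with probability at least $1-p$, part 1 of Theorem 1 holds for $K=2$ with $\tau=c(p)\ln d$.*

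*Proof.* 1. With probability at least $1-p$, all pairwise overlaps among $w_0,v^1_1,\dots,v^n_1$ have modulus at least $\kappa=p/(n^2\sqrt d)$. A unit vector within $\kappa/4$ of one of these has overlap at least $\kappa/2$ with each of them. A visit therefore ends within
$$(2/\kappa)e^{-g\tau_*}=\kappa\delta/4$$
of its stream's slowest feature. The claim follows by induction on the visits.

2. Only a gate at level 1 is needed. Put $\varphi_d(t)=d^{-1}\mathrm{tr}\,e^{-tA_2}$. For any fixed $c>0$, uniformly for $c\ln d\le t\le\ln d$,
$$\varphi_d(t)=(1+o(1))\,(2/t)\,e^{-t/2}.$$
For a uniform unit vector $v$, the variable $v^Te^{-tA_2}v$ has mean $\varphi_d(t)$ and variance at most $2\varphi_d(2t)/d$. This variance is $o(\varphi_d(t)^2)$ when also $t\le(\ln d)/2$.

Take $t_a=10^{5(a-L)}(\ln d)/4$ for $1\le a\le L$. For $a\ne b$, the cosine between $e^{-t_aA_2}v$ and $e^{-t_bA_2}v$ tends in probability to
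$$\frac{2\sqrt{t_at_b}}{t_a+t_b}<\frac1{100}.$$
For $L$ large in terms of $p$, Lemma 1 gives a sign change among these times with probability at least $1-p/2$. Lemmas 5 and 6 then apply as in Theorem 1, with $\tau=t_1$. □

When the leading gaps are constant, $\ln d$ is the order of the time needed to learn a stream from a random start. For the spectra in part 2, a safe visit must therefore last a constant fraction of an entire learning episode.

## 7 Discussion and Conclusion

### 7.1 Related Work

Kompella et al. [2016] raised the possibility of regularities created by switching. Lopes and Oudeyer [2012] analyze the allocation of time among tasks that do not interact, and Pappalardo et al. [2026] discuss how interaction defeats local learning progress signals. Tsipory et al. [2025] compare task orders in linear regression with a common solution. Sweeney [2026] uses Lie brackets to predict the effect of transfer order. These works ask how order affects performance, whereas we determine which features an order can produce.

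Shumailov et al. [2021] show experimentally that reordering training data can implant unwanted behavior. The teacher of Liu et al. [2017] steers a learner by selecting or synthesizing individual examples. In Theorem 1 the teacher has three fixed distributions and controls only the viewing times.

The closest mathematical work is in geometric control. Colonius and Kliemann [1993] describe the control sets of switched linear systems on projective space. San Martin and Tonelli [1995] classify the obstructions for semigroups with nonempty interior. For linear groups, these can be expressed as invariant cones in exterior powers [Castelani et al., 2021]. The idea that one obstruction must be removed at each level $k$ belongs to this theory. To our knowledge, it was not known that three random symmetric generators remove all of them with high probability, or that linearly many switches then suffice.

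Kopecká and Paszkiewicz [2017] obtain divergent products from three specially constructed projections in infinite dimension. Our generators are typical and finite-dimensional.

Several proof ideas have precedents. The argument for small $k$ follows the study of random polynomials without real zeros [Dembo et al., 2002]. The number of real roots of a Gaussian matrix pencil, which is of order $\sqrt k$ [Edelman et al., 1994], suggested the argument for large $k$. Lemma 3 is a delocalization estimate in the spirit of Rudelson and Vershynin [2015]. Lemma 6 prescribes fast coordinates at entry and slow coordinates at exit, as in the method of Shilnikov [1967].

### 7.2 Limitations and Future Work

- **Averaged dynamics.** We treat one feature with fixed whitening and no sampling noise, and we report no experiments. Noise may destroy the long curricula. It would be useful to know how many levels survive at a given learning rate.
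- **Discovery.** Theorem 1 proves that the curricula exist, and Theorem 2 proves that blind exploration eventually realizes their effect. Neither says that a particular reward-driven agent finds them quickly.
- **Two streams.** Our passage needs a third stream, since its leading minors keep their signs if $A_2$ is replaced by $A_1$ or $A_3$. We leave open when two random streams suffice.

### 7.3 Conclusion

We have shown that, in averaged IncSFA, three independently oriented streams with mild spectral conditions typically place no restriction on the feature that is learned. The timing of the gaze can select any feature, and making the destination of a switch random does not prevent this. A curious agent whose abstractions are meant to describe its world therefore needs a further constraint on its attention. For independently oriented streams, a minimum visit length comparable to the learning time is sufficient, and in general its order cannot be reduced.
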